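# On the Convergence of Biased SGD: A Coin-Flip Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Ajalloeian and Stich (2020) for stochastic gradient descent (SGD) with biased gradients. It covers smooth non-convex functions and functions with the Polyak-Łojasiewicz (PL) property, with the original assumptions, stepsizes and constants.

The proof compares the rescaled stochastic gradient with a coin flip that returns either the mean of the oracle or zero. The error of the coin can be read off from its two outcomes. What remains is the textbook analysis of gradient descent with stepsize $1/L$.

## 1. Introduction

SGD is often run with gradient estimates whose mean is not the gradient. This happens when updates are compressed to save communication, or when they are built from function values alone. Ajalloeian and Stich (2020) treat such methods in one model, in which the noise and the bias each have a relative and an absolute part. Their main results are a bound on the gradient norm (their Theorem 4) and a bound on the function value under the PL condition (their Theorem 6). We prove both.

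**Algorithm and Setting.** Let $f\colon\mathbb R^d\to\mathbb R$ have a finite infimum $f^\star$. From a fixed point $x_0$, SGD with stepsize $\gamma>0$ computes

$$x_{t+1}=x_t-\gamma\, g(x_t,\xi_t), \tag{1}$$

where $g$ is a biased gradient oracle and the $\xi_t$ are independent copies of a random variable $\xi$.

**Contributions.** We read $p=\gamma L$ as a probability. A step of SGD is compared with a lazy step, which follows the mean of the oracle with stepsize $1/L$ with probability $p$, and otherwise stays put. This comparison absorbs the stepsize and all four oracle parameters into two numbers, a rate $\alpha$ and an error floor $R$, before smoothness is used. Each convergence bound then takes one line, and each iteration count takes one substitution.

## 2. Related work

The simplest earlier proof of the full statements that we know is the original one. We compare it with ours in Section 4.4. Demidovich et al. (2023) analyze a wider class of oracles. With their conversion of the present assumptions, their non-convex theorem requires $\gamma\le\frac{1-m}{4(1+m)(M+1)L}$, which is only part of the range treated here. Berahas et al. (2026) survey oracles with absolute and relative errors, including mean squared errors, and analyze them through a common descent inequality.

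Rescaling an estimator to make its error contractive is a known device in gradient compression. See Beznosikov et al. (2020) for unbiased compressors. The result closest to our Lemma 1 is due to Condat et al. (2022, Propositions 1 and 2), who rescale biased compressors. They use the triangle inequality, measure variance relative to the input, and have no additive terms. The coin itself is the familiar Bernoulli sparsifier, but we are not aware of its use as a comparison object for these theorems.

The other tools are standard. The completed square (2) appears in Friedlander and Schmidt (2012, Eq. (2.3)). The telescoping sum is as in Ghadimi and Lan (2013). The PL argument goes back to Polyak; see Karimi et al. (2016). Subtracting the fixed point of the recursion follows Bottou et al. (2018, Theorem 4.6).

## 3. Formal setting and assumptions

The four assumptions below are those of Ajalloeian and Stich.

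### 3.1 Regularity Assumptions

**Assumption 1** ($L$-smoothness). $f$ is differentiable, $L>0$, and $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

With $y=x-v/L$, this inequality reads

$$f\Big(x-\frac vL\Big)\le f(x)+\frac{\|v-\nabla f(x)\|^2-\|\nabla f(x)\|^2}{2L}. \tag{2}$$

The choice $v=\nabla f(x)$ gives

$$\|\nabla f(x)\|^2\le 2L\,(f(x)-f^\star). \tag{3}$$

**Assumption 2** ($\mu$-PL). For some $\mu>0$ and all $x$, $\ \|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^\star)$.

### 3.2 Biased Gradient Estimators

The oracle is a measurable map $g(x,\xi)=\nabla f(x)+b(x)+n(x,\xi)$ with $\mathbb E_\xi\, n(x,\xi)=0$. We call $b$ the bias and $n$ the noise.

**Assumption 3** (noise). For some $M,\sigma^2\ge0$ and all $x$,

$$\mathbb E_\xi\|n(x,\xi)\|^2\le M\|\nabla f(x)+b(x)\|^2+\sigma^2 .$$

**Assumption 4** (bias). For some $0\le m<1$, $\zeta^2\ge0$ and all $x$,

$$\|b(x)\|^2\le m\|\nabla f(x)\|^2+\zeta^2 .$$

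## 4. Biased SGD and a Coin Flip

Throughout this section, $0<\gamma\le\frac1{(M+1)L}$ and $T\ge1$ is an integer. Put

$$p:=\gamma L,\qquad \alpha:=p\,(1-m),\qquad R:=\frac{\zeta^2+p\,\sigma^2}{1-m}.$$

The stepsize condition says exactly that $pM\le1-p$. In particular, $0<\alpha\le p\le1$. Progress is measured by

$$F_t:=\mathbb E f(x_t)-f^\star,\qquad G_t:=\mathbb E\|\nabla f(x_t)\|^2,\qquad \Psi_T:=\frac1T\sum_{t=0}^{T-1}G_t .$$

We write $F:=F_0$ and read $c/0$ as $+\infty$ for $c>0$.

### 4.1 Comparison Lemma

Fix $x$, drop it from the notation, and let $h=\nabla f+b$ be the mean of $g$. Define the coin

$$w=\begin{cases}h&\text{with probability }p,\\ 0&\text{with probability }1-p.\end{cases}$$

Both $pg$ and $w$ have mean $ph$. With $\operatorname{Var}u:=\mathbb E\|u-\mathbb Eu\|^2$, Assumption 3 and $pM\le 1-p$ give

$$\operatorname{Var}(pg)\le p(1-p)\|h\|^2+p^2\sigma^2=\operatorname{Var}w+p^2\sigma^2 .$$

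Since $\mathbb E\|u-\nabla f\|^2=\|\mathbb Eu-\nabla f\|^2+\operatorname{Var}u$, the mean squared error of $pg$ exceeds that of $w$ by at most $p^2\sigma^2$. The error $w-\nabla f$ is either $b$ or $-\nabla f$, so

$$\mathbb E\|pg-\nabla f\|^2\le p\|b\|^2+(1-p)\|\nabla f\|^2+p^2\sigma^2 .$$

Inserting Assumption 4 proves the only lemma we need.

**Lemma 1.** *Under Assumptions 3 and 4, at every point $x$,*

$$\mathbb E_\xi\|p\,g(x,\xi)-\nabla f(x)\|^2\le(1-\alpha)\|\nabla f(x)\|^2+\alpha R. \tag{4}$$

### 4.2 Gradient Norm Convergence

The step (1) is $x_t-v/L$ with $v=p\,g(x_t,\xi_t)$. Take expectations in (2) and apply (4) conditionally on $x_t$:

$$F_{t+1}\le F_t-\frac{\alpha}{2L}\,(G_t-R). \tag{5}$$

All terms are finite by induction, because $G_t\le2LF_t$ by (3). Summing over $t<T$ gives

$$\Psi_T\le R+\frac{2L\,(F-F_T)}{\alpha T}. \tag{6}$$

As $F_T\ge0$, this proves the first claim below. The second is a substitution, written out in Appendix A.

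**Theorem 2** (Ajalloeian and Stich, Lemma 3 and Theorem 4). *Let Assumptions 1, 3 and 4 hold. For every $0<\gamma\le\frac1{(M+1)L}$,*

$$\Psi_T\le\frac{2F}{T\gamma(1-m)}+\frac{\gamma L\sigma^2+\zeta^2}{1-m}.$$

*Given $\epsilon\ge0$ with $\delta:=\epsilon(1-m)+\zeta^2>0$, take $\gamma=\min\big\{\frac1{(M+1)L},\frac{\delta}{2L\sigma^2}\big\}$. Then $\Psi_T\le\epsilon+\frac{2\zeta^2}{1-m}$ whenever*

$$T\ge4LF\max\Big\{\frac{M+1}{\delta},\frac{2\sigma^2}{\delta^2}\Big\}.$$

Since $\delta^2\ge\epsilon^2(1-m)^2+\zeta^4$, this gives the original iteration count

$$\mathcal O\Big(\frac{M+1}{\epsilon(1-m)+\zeta^2}+\frac{\sigma^2}{\epsilon^2(1-m)^2+\zeta^4}\Big)\cdot LF .$$

Here and in the next theorem, the condition $\delta>0$ excludes only $\epsilon=\zeta=0$, where the original count is infinite.

### 4.3 Convergence under PL condition

Now add Assumption 2, and put $\kappa:=L/\mu$ and $\Xi:=R/\mu$. If $f$ is constant, then every $F_t$ is zero and Theorem 3 below is trivial. Otherwise (3) gives $\mu\le L$, so $1-\alpha/\kappa\ge0$. Inserting $G_t\ge2\mu F_t$ into (5) yields

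$$F_T-\frac\Xi2\le\Big(1-\frac\alpha\kappa\Big)\Big(F_{T-1}-\frac\Xi2\Big)\le\dots\le\Big(1-\frac\alpha\kappa\Big)^T\Big(F-\frac\Xi2\Big). \tag{7}$$

As $\Xi\ge0$, this proves the first claim below. The second is again a substitution.

**Theorem 3** (Ajalloeian and Stich, Theorem 6). *Let Assumptions 1–4 hold. For every $0<\gamma\le\frac1{(M+1)L}$,*

$$F_T\le\big(1-\gamma\mu(1-m)\big)^TF+\frac\Xi2,\qquad \Xi=\frac{\zeta^2+\gamma L\sigma^2}{\mu(1-m)}.$$

*Given $\epsilon\ge0$ with $\delta:=\epsilon\mu(1-m)+\zeta^2>0$, take $\gamma=\min\big\{\frac1{(M+1)L},\frac{\delta}{L\sigma^2}\big\}$. Then $F_T\le\epsilon+\frac{3\zeta^2}{2\mu(1-m)}$ whenever*

$$T\ge\frac{\kappa}{1-m}\max\Big\{M+1,\frac{\sigma^2}{\delta}\Big\}\log\frac{2\mu(1-m)F}{\delta},$$

*with $\log0:=-\infty$.*

For $\epsilon>0$ the logarithm is at most $\log(2F/\epsilon)$, which gives the original count

$$\tilde{\mathcal O}\Big((M+1)\log\frac1\epsilon+\frac{\sigma^2}{\epsilon\mu(1-m)+\zeta^2}\Big)\cdot\frac{\kappa}{1-m}.$$

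The count in Theorem 3 also stays finite when $\epsilon=0$ and $\zeta^2>0$.

**Remark 4** (The comparison loses nothing). Let $d=1$, $f(x)=\frac L2x^2$, $\mu=L$ and $\gamma=\frac1{(M+1)L}$. Take $b=\sqrt{m(f')^2+\zeta^2}$ and $n=\pm\sqrt{M(f'+b)^2+\sigma^2}$, with a fair random sign. All four assumptions hold with equality, and $pM=1-p$. Hence (4)–(7) are equalities for all $M,\sigma^2,m,\zeta^2,x_0$ and $T$.

### 4.4 Comparison with the Original Proof

| Step | Ajalloeian and Stich | This paper |
|---|---|---|
| One iteration | A chain of six relations carrying function values, stepsize, noise and bias together | A variance comparison with a two-valued vector, then (2) |
| Gradient bound | Telescoping | Telescoping |
| PL bound | Unrolling and a geometric series | The contraction (7) |
| Iteration counts | Two cases per theorem, for a stepsize without $\zeta^2$, then an adjustment of $\epsilon$ | One substitution per theorem, for the stated stepsize |

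The original proof is already elementary, so the saving in length is modest. Inequality (5) is the expectation of its descent lemma, and expanding the squares in our argument recovers the same algebra. The coin makes that expansion unnecessary. It also explains the threshold $\frac1{(M+1)L}$: this is the largest stepsize at which the variance of the coin covers the relative noise.

## 5. Discussion of Examples

Inequalities (5)–(7) hold for any method $x_{t+1}=x_t-v_t/L$ in which $v_t$, given $x_t$, satisfies (4) in place of $pg$, with some $\alpha\in(0,1]$ and $R\ge0$. This is often quicker to check than Assumptions 3 and 4.

### 5.1 Contractive compressors

Suppose a possibly random map $\mathcal C$ satisfies $\mathbb E\|\mathcal C(u)-u\|^2\le(1-\beta)\|u\|^2$ for all $u$, with $0<\beta\le 1$. Then $v=\mathcal C(\nabla f)$ satisfies (4) by definition, with $\alpha=\beta$ and $R=0$. Top-$k$ sparsification has $\beta=k/d$.

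### 5.2 Random-$k$ sparsification

Let $v$ satisfy (4). Let $Sv$ keep $k$ coordinates of $v$, chosen uniformly and independently of $v$, and set the others to zero. Each coordinate survives with probability $k/d$, so

$$\mathbb E\|Sv-\nabla f\|^2=\frac kd\,\mathbb E\|v-\nabla f\|^2+\Big(1-\frac kd\Big)\|\nabla f\|^2 .$$

Thus $Sv$ satisfies (4) with rate $\alpha k/d$ and the same floor $R$. Sparsifying any oracle of Section 3.2 therefore multiplies the iteration counts above by $d/k$, at the same stepsize. For an unbiased oracle, the parameters computed by Ajalloeian and Stich give a factor $(d/k)^2$ in the term without $\sigma^2$. They reduce it to $d/k$ by a separate rescaling argument in their Appendix B.2.

## 6. Conclusion

Up to the absolute noise, a rescaled biased stochastic gradient is at least as accurate as a coin flip between its unscaled mean and zero. With this comparison, both theorems of Ajalloeian and Stich follow from the analysis of gradient descent with stepsize $1/L$, without loss in the constants.

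## A. Deferred Proofs for Section 4

### A.1 Iteration count in Theorem 2

The stepsize gives $1/p=\max\{M+1,\,2\sigma^2/\delta\}$. Hence $p\sigma^2\le\delta/2$, and the condition on $T$ reads $T\ge4LF/(p\delta)$. By the first claim,

$$(1-m)\Psi_T\le\frac{2LF}{pT}+p\sigma^2+\zeta^2\le\delta+\zeta^2=\epsilon(1-m)+2\zeta^2.\qquad\square$$

### A.2 Iteration count in Theorem 3

As in Section 4.3, we may assume that $f$ is not constant. The stepsize gives $1/p=\max\{M+1,\,\sigma^2/\delta\}$. Hence $p\sigma^2\le\delta$, and the condition on $T$ reads $2\mu(1-m)Fe^{-\alpha T/\kappa}\le\delta$. By the first claim and $0\le1-\alpha/\kappa\le e^{-\alpha/\kappa}$,

$$2\mu(1-m)F_T\le\delta+p\sigma^2+\zeta^2\le2\delta+\zeta^2=2\epsilon\mu(1-m)+3\zeta^2.\qquad\square$$
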